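# The Optimal Sample Size for Learning Causal Networks via Additive Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine how many observations are needed to learn an additively faithful directed acyclic graph (AFDAG). Lee, Liu, Li, and Zhao (2020) proved consistency for a fixed number of nodes, and uniform consistency under the hypothesis that their operator estimator converges uniformly. We replace that hypothesis by conditioning, smoothness and moment bounds on the distribution. Suppose every nonzero normalized additive conditional covariance operator has norm at least $\lambda$. For any bounded kernel with effective dimension $\mathcal N$, we recover the equivalence class of an arbitrary DAG on $p$ nodes, with probability $1-\alpha$, from a sample of order $\lambda^{-2}\{\mathcal N(\lambda^2)+\min(p,\lambda^{-1})+\log(p/\alpha)\}$. No sparsity is assumed. For Sobolev kernels we prove a matching lower bound. As a by-product, we show that for bounded kernels consistency does not require a bounded regression operator.

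**Keywords:** additive conditional independence, directed acyclic graph, effective dimension, minimax lower bound, strong additive faithfulness, uniform consistency

## 1. Introduction

Constraint-based methods learn a causal network by matching the d-separations of a directed acyclic graph (DAG) with a three-way relation among the observed variables. Let $X=(X^1,\ldots,X^p)$ be a random vector and $\mathsf G$ a DAG on $\mathsf V=\{1,\ldots,p\}$. Two DAGs have the same d-separations exactly when they have the same skeleton $\mathsf E_{\rm SKE}$ and the same v-structures $\mathscr V$ (Verma and Pearl, 1990). The target of estimation is therefore the pair $(\mathsf E_{\rm SKE},\mathscr V)$.

Lee, Liu, Li, and Zhao (2020), hereafter LLLZ, took the relation to be the additive conditional independence (ACI) of Li, Chun, and Zhao (2014). They measured departures from it by the *normalized additive conditional covariance operator* (NACCO), which involves only one-dimensional kernels. Their Theorem 22 shows that thresholding an empirical NACCO is consistent for a fixed distribution. Their Theorem 24 gives uniform consistency when all nonzero NACCOs have norm above some $\lambda>0$, but it assumes that the empirical NACCO converges uniformly. Neither theorem gives a sample size or lets $p$ grow. They thus leave open to what extent the model escapes the curse of dimensionality.

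### 1.1. Our proposal and contributions

We answer this question up to constant factors. Under Assumptions 1–3 below, for a Sobolev kernel of order $s>1/2$, the sample size that is necessary and sufficient for error probability $\alpha$ over all DAGs is

$$
n\asymp\frac1{\lambda^2}\left\{\lambda^{-1/s}+\min\left(p,\frac1\lambda\right)+\log\frac p\alpha\right\}.\tag{1}
$$

Equivalently, for fixed $\alpha$ the weakest recoverable signal has order

$$
n^{-s/(2s+1)}+\min\{(p/n)^{1/2},n^{-1/3}\}+(n^{-1}\log p)^{1/2}.
$$

The first term is the one-dimensional nonparametric rate, and the cost of dimension is added to it. For $s\le1$, an arbitrary DAG is no harder to learn than a DAG with at most one edge. For $s>1$, dense graphs are harder, and once $p\ge n^{1/3}$ no amount of smoothness improves on $n^{-1/3}$.

The upper bound holds for every bounded kernel and arbitrary marginal distributions. It rests on a deviation bound for an estimator of NACCO, and on a search that finds a separating set among $\exp\{O(1/\lambda)\}$ candidates when $\lambda$ is small, whatever the degree of the graph.

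### 1.2. Related work

The closest results are those of Lee, Li, and Li (2024), who obtained uniform rates for operator-based PC-algorithms on functional data with diverging $p$. Solea, Li, and Kim (2025) combined operators with sufficient dimension reduction, and Tao, Li, and Xue (2021) studied high-dimensional undirected ACI graphs for discrete data. These papers give sufficient conditions for consistency, as do Kalisch and Bühlmann (2007) for sparse Gaussian DAGs. We know of no earlier minimax result for AFDAG.

Under strong faithfulness (Zhang and Spirtes, 2003), optimal sample sizes have been given for Gaussian polytrees by Wang et al. (2024), and for polyforests, including nonparametric ones, by Gao, Wang, and Aragam (2025). In those models one conditioning variable suffices. Their nonparametric signal is measured in total variation, so its rate is not directly comparable with (1). Gao, Tai, and Aragam (2022) and Daskalakis, Kandiros, and Yao (2025) treat sparse Gaussian DAGs with equal error variances.

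Several of our tools are borrowed. The robust matrix estimator in Section 3.2 is that of Catoni and Giulini (2017). The fact that regression errors enter a residual covariance only through their product is used, for example, by Shah and Peters (2020). Our potential argument is modeled on analyses of greedy selection (Das and Kempe, 2011; Bresler, 2015). Sondhi and Shojaie (2019) exploit small separators that come from a condition on the graph, whereas we derive them from faithfulness. The lower bounds use the mixture method (Ingster and Suslina, 2003) and the codes of Gallager (1963).

### 1.3. Organization of the paper

Section 2 sets out the model and bounds the size of separating sets. Sections 3 and 4 construct the estimators of NACCO and AFDAG. Section 5 gives the upper bound and Section 6 the lower bound. Section 7 discusses limitations. The proofs are in the Appendix.

## 2. Strongly additively faithful distributions

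### 2.1. Additive spaces and basic operators

Let $p\ge2$, and let each $X^i$ take values in a measurable space $\Omega$. Let $\kappa$ be a measurable positive definite kernel on $\Omega$ with $\kappa(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathscr H$. Define

$$
J_if=f(X^i)-Ef(X^i),\qquad f\in\mathscr H,
$$

and let $\mathscr L_i$ be the closure of the range of $J_i$ in $L_2(P)$. The covariance operator $\Sigma_i=J_i^*J_i$ has trace at most one, so $\|J_i\|_{\rm HS}\le1$. The *effective dimension* (Caponnetto and De Vito, 2007) is

$$
\mathcal N(t)=\max_i\operatorname{tr}\{\Sigma_i(\Sigma_i+tI)^{-1}\}\le1/t.
$$

For $\mathsf S\subseteq\mathsf V$, let $\mathscr H_{\mathsf S}$, $\mathscr L_{\mathsf S}$ and $J_{\mathsf S}$ be the external orthogonal direct sums over $\mathsf S$. Let $U:\mathscr L_{\mathsf V}\to L_2(P)$ add the components. The *additive correlation operator* is $R=U^*U$, with blocks $R_{\mathsf{AT}}$. When $R$ is boundedly invertible, put, for disjoint sets,

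$$
R_{\mathsf{AT}|\mathsf S}=R_{\mathsf{AT}}-R_{\mathsf{AS}}R_{\mathsf{SS}}^{-1}R_{\mathsf{ST}},\qquad \beta_{\mathsf Si}=R_{\mathsf{SS}}^{-1}R_{\mathsf Si}.
$$

We also use the first formula with $\mathsf A=\mathsf T$. If $\Pi_{\mathsf S}$ is the projection onto $U\mathscr L_{\mathsf S}$, then $U\beta_{\mathsf Si}f=\Pi_{\mathsf S}f$ and

$$
\langle f,R_{\mathsf{AT}|\mathsf S}\,g\rangle=\langle Uf,(I-\Pi_{\mathsf S})Ug\rangle.\tag{2}
$$

Thus $R_{ij|\mathsf S}=0$ is the ACI of $X^i$ and $X^j$ given $X^{\mathsf S}$. The polar decompositions of the $J_i$ identify $R_{ij|\mathsf S}$ isometrically with the NACCO of LLLZ. A distribution is *additively faithful* to $\mathsf G$ if its ACI relations are exactly the d-separations of $\mathsf G$.

### 2.2. The model

Fix $\gamma,M\ge1$ and $0<\lambda\le1$.

**Assumption 1** $\gamma^{-1}I\le R\le\gamma I$.

**Assumption 2** *There is $B:\mathscr L_{\mathsf V}\to\mathscr H_{\mathsf V}$ with $\|B\|\le M$ and $\|R-I-J_{\mathsf V}B\|\le\lambda/(100\gamma^2)$.*

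**Assumption 3** *For $i\ne j$ and $\mathsf S=\mathsf V\setminus\{i,j\}$,*

$$
E\{(J_if+UJ_{\mathsf S}h)^2(J_jg+UJ_{\mathsf S}h')^2\}\le M
$$

*whenever $\|J_if\|$, $\|J_jg\|$, $\lambda\|f\|_{\mathscr H}$, $\lambda\|g\|_{\mathscr H}$, $\|h\|_{\mathscr H_{\mathsf S}}$ and $\|h'\|_{\mathscr H_{\mathsf S}}$ are at most one.*

LLLZ work with $R^{-1}$ bounded and $R-I$ compact, and Assumptions 1 and 2 quantify these two properties. When $\mathscr H$ is dense in the marginal $L_2$ spaces, $R_{ij}$ is a conditional expectation, and Assumption 2 says that such expectations are nearly in $\mathscr H$. Assumption 3 is a fourth-moment bound. Any single distribution with the two properties above satisfies all three assumptions for some $\gamma$ and $M$; see the proof of Corollary 9.

**Definition 1** *For $1\le d\le p-1$, let $\mathscr P(p,d,\lambda)$ consist of the distributions that satisfy Assumptions 1–3, are additively faithful to some DAG of in-degree at most $d$, and have $\|R_{ij|\mathsf S}\|\ge\lambda$ whenever $R_{ij|\mathsf S}\neq0$.*

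The choice $d=p-1$ allows every DAG. Unless stated otherwise, $P\in\mathscr P(p,d,\lambda)$, and $C$ denotes constants depending only on $\gamma$ and $M$. Put

$$
L=\gamma M,\qquad\epsilon=\frac\lambda{100\gamma},\qquad q=\frac{32\gamma^2L^2}\lambda.
$$

### 2.3. Size of separating sets

Call an operator with values in $\mathscr L_{\mathsf S}$ *smooth* if it equals $J_{\mathsf S}W+\Delta$ with $\|W\|\le L$ and $\|\Delta\|\le\epsilon$. The next lemma shows that conditioning preserves smoothness, however large the conditioning set is.

**Lemma 2** *For pairwise disjoint $\mathsf A,\mathsf T,\mathsf S$ and $i\notin\mathsf S$, the operators $R_{\mathsf{AT}|\mathsf S}$, $\beta_{\mathsf Si}$ and $\beta_{\mathsf Si}^*$ are smooth.*

It has the following consequence, which takes the place of sparsity.

**Proposition 3** *Every inclusion-minimal set that d-separates two nodes has at most $q$ elements.*

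## 3. Estimation of NACCO

From $n$ independent observations, form two groups of $n_0=\lfloor n/4\rfloor$ disjoint pairs $(X,X')$. We call them the pilot sample and the main sample.

### 3.1. Coordinate representation

Let $\hat\Sigma_i$ be the pilot average of $\xi\otimes\xi$, where $\xi=\{\kappa(\cdot,X^i)-\kappa(\cdot,X'^i)\}/\sqrt2$. Let $(\hat\mu_{il},e_{il})$ be its eigenpairs in decreasing order. Put $\delta=\epsilon^2/(2L^2)$. Let $K_i$ and $m_i\le K_i$ be the numbers of eigenvalues above $\delta$ and $\delta/\lambda$, respectively. Define

$$
\mathscr E_i=\operatorname{span}\{e_{il}:l\le K_i\},\qquad Z_ix=J_i\sum_{l\le K_i}x_l\hat\mu_{il}^{-1/2}e_{il},\qquad D_{ij|\mathsf S}=Z_i^*R_{ij|\mathsf S}Z_j.
$$

Let $Z_i'$ be the restriction of $Z_i$ to the first $m_i$ coordinates. Let $Q_i$ and $Q_i'$ be the projections onto the ranges of $Z_i$ and $Z_i'$. A set as a subscript again denotes a direct sum. Empty matrices have norm zero.

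**Lemma 4** *Let $t\ge1$ and $n\ge C\lambda^{-2}\{\mathcal N(\lambda^2)+t\}$. With probability at least $1-pe^{-t}$, the following hold for all indices.*

*(a) $I/2\le Z_i^*Z_i\le2I$, $K_i\le C\mathcal N(\lambda^2)$, and $m_i\le4\lambda L^2/\epsilon^2$.*

*(b) $\|J_if\|\le(\epsilon/L)\|f\|_{\mathscr H}$ for $f\perp\mathscr E_i$. Every smooth $A$ with values in $\mathscr L_{\mathsf S}$ satisfies $\|(I-Q_{\mathsf S})A\|\le2\epsilon$ and $\|(I-Q'_{\mathsf S})A\|\le2\epsilon/\sqrt\lambda$.*

*(c) $D_{ij|\mathsf S}=0$ if $\mathsf S$ d-separates $i$ and $j$, and $\|D_{ij|\mathsf S}\|\ge\lambda/3$ otherwise.*

We call a pilot sample with these properties *good*.

### 3.2. Estimation with truncated moments

Fix $(i,j,\mathsf S)$ and identify $\mathscr E_{\mathsf S}$ with a Euclidean space through the basis $e_{kl}$. Let

$$
\Phi_i(X)=\Big(\{\hat\mu_{il}^{-1/2}e_{il}(X^i)\}_{l\le K_i},\ \{e_{kl}(X^k)\}_{k\in\mathsf S,\,l\le K_k}\Big),
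$$

and define $\Phi_j$ likewise. For a main pair, put

$$
\mathbf a=\{\Phi_i(X)-\Phi_i(X')\}/\sqrt2,\qquad \mathbf b=\{\Phi_j(X)-\Phi_j(X')\}/\sqrt2.
$$

We estimate $A=E\mathbf a\mathbf b^{\sf T}$, where the expectation is conditional on the pilot sample. The tuning constants are

$$
c_0=\frac1{6000\gamma^2L},\quad\eta=\frac{c_0\lambda}{72L^2},\quad\sigma^2=\frac{4M\lambda^4}{\delta^2},\quad\vartheta=\frac\eta{16\sigma^2},\quad\nu=1+K_i+K_j+2|\mathsf S|.
$$

Note that $\sigma$ depends only on $\gamma$ and $M$. Let $\psi(x)=\max\{-1,\min(1,x)\}$. For unit vectors $u,v$, define

$$
\Psi(u,v)=\frac1{n_0\vartheta}\sum_{r=1}^{n_0}E_{G,G'}\,\psi\big(\vartheta\langle u+\nu^{-1/2}G,\mathbf a_r\rangle\langle v+\nu^{-1/2}G',\mathbf b_r\rangle\big),
$$

where $G,G'$ are independent standard Gaussian vectors. Let $\hat A$ minimize $\sup_{u,v}|\Psi(u,v)-u^{\sf T}\hat Av|$, with ties resolved by least Frobenius norm. Obtain $\tilde A$ by adding $2\eta I$ to the $(\mathsf S,\mathsf S)$ block of $\hat A$. Our estimator is

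$$
\hat D_{ij|\mathsf S}=\tilde A_{ij}-\tilde A_{i\mathsf S}\tilde A_{\mathsf{SS}}^{-1}\tilde A_{\mathsf Sj},
$$

set to zero if the inverse does not exist.

**Theorem 5** *Condition on a good pilot sample. If $t\ge1$ and $n\ge C\lambda^{-2}\{\mathcal N(\lambda^2)+|\mathsf S|+t\}$, then with probability at least $1-e^{-t}$,*

$$
\|\hat D_{ij|\mathsf S}-D_{ij|\mathsf S}\|\le c_0\lambda/2+\lambda^2/625.\tag{3}
$$

The effective dimension and the size of the conditioning set enter through their sum, although the number of regressors can be as large as their product.

## 4. Estimation of AFDAG

A union bound over all sets of size $q$ would cost $q\log p$. We instead build separators in batches of geometrically decreasing size. Fix $i<j$, and put

$$
\theta=\frac{\sqrt\lambda}{20\gamma},\qquad\rho=1-\frac1{2\gamma^2}.
$$

For $k\notin\mathsf S\cup\{i,j\}$, define a score by

$$
s_k(\mathsf S)^2=\sum_{a\in\{i,j\}}\|Z_k^*R_{ka|\mathsf S}Z_a'\|_{\rm HS}^2.
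$$

The matrix in this sum consists of the first $m_a$ columns of $D_{ka|\mathsf S}$. Replacing $D$ by $\hat D$ defines $\hat s_k(\mathsf S)$. For $\lambda\le c_0$, the empirical and population sets of *admissible* nodes are

$$
\widehat{\rm adm}(\mathsf S)=\{k:\hat s_k(\mathsf S)\ge2\theta\},\qquad{\rm adm}(\mathsf S)=\{k:s_k(\mathsf S)\ge\theta\}.
$$

For $\lambda>c_0$, both sets are defined to be $\mathsf V\setminus(\mathsf S\cup\{i,j\})$.

Let $\hat{\mathscr F}_{ij}$ consist of all sets of size at most $d$ that occur in a chain

$$
\mathsf S_0=\emptyset,\qquad\mathsf S_{r+1}=\mathsf S_r\cup\mathsf A_r,\qquad\mathsf A_r\subseteq\widehat{\rm adm}(\mathsf S_r),\quad|\mathsf A_r|\le q\rho^r.\tag{4}
$$

Define $\mathscr F_{ij}$ in the same way from ${\rm adm}$.

> **Pseudo codes: batch search for AFDAG**
>
> 1. For each $i<j$, generate $\hat{\mathscr F}_{ij}$ by (4).
> 2. If some $\mathsf S\in\hat{\mathscr F}_{ij}$ has $\|\hat D_{ij|\mathsf S}\|<\lambda/6$, save one such set as $\mathsf S_{i,j}$. Otherwise join $i$ and $j$ in $\hat{\mathsf E}_{\rm SKE}$.
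> 3. For each path $i-k-j$ in $\hat{\mathsf E}_{\rm SKE}$ with nonadjacent ends, put $(i\to k\leftarrow j)$ in $\hat{\mathscr V}$ if $k\notin\mathsf S_{i,j}$.

The next two lemmas show that there are few candidates and that they include a separator.

**Lemma 6** *Let $\Lambda=\min\{p,\lambda^{-1},d\log(e/\lambda)\}$. For a good pilot sample, $\log|\mathscr F_{ij}|\le C(\Lambda+\log p)$, and every member of $\mathscr F_{ij}$ has at most $C\Lambda$ elements.*

**Lemma 7** *Suppose the pilot sample is good, and $\widehat{\rm adm}(\mathsf S)\supseteq\{k:s_k(\mathsf S)\ge3\theta\}$ for all $\mathsf S\in\hat{\mathscr F}_{ij}$. If $i$ and $j$ are nonadjacent, some member of $\hat{\mathscr F}_{ij}$ d-separates them.*

## 5. Uniform consistency

We can now state the upper bound.

**Theorem 8** *There is a constant $C$, depending only on $\gamma$ and $M$, such that for every $P\in\mathscr P(p,d,\lambda)$ and $0<\alpha\le1/4$, the condition*

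$$
n\ge\frac C{\lambda^2}\left[\mathcal N(\lambda^2)+\min\left\{p,\frac1\lambda,d\log\frac e\lambda\right\}+\log\frac p\alpha\right]
$$

*implies $P(\hat{\mathsf E}_{\rm SKE}=\mathsf E_{\rm SKE},\ \hat{\mathscr V}=\mathscr V)\ge1-\alpha$.*

Since $\mathcal N(\lambda^2)\le\lambda^{-2}$, for fixed $\lambda$ we obtain uniform consistency over all DAGs whenever $\log p=o(n)$.

Theorem 8 also applies to a single distribution. Theorem 22 of LLLZ requires the regression operators to be bounded between the reproducing kernel Hilbert spaces (their Assumption 2). For bounded kernels, our estimator does not need this condition.

**Corollary 9** *Fix an additively faithful $P$ with $R^{-1}$ bounded and $R-I$ compact. For every sufficiently small $\lambda$, run the estimator with $\gamma=1/\lambda$, $d=p-1$ and $M=M_n$, where $M_n\to\infty$ is a suitable sequence depending only on $\lambda$. Then almost surely $(\hat{\mathsf E}_{\rm SKE},\hat{\mathscr V})=(\mathsf E_{\rm SKE},\mathscr V)$ for all large $n$.*

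## 6. Lower bounds and the optimal sample size

Let $n^*(p,d,\lambda,\alpha)$ be the least $n$ for which some estimator of $(\mathsf E_{\rm SKE},\mathscr V)$ has error probability at most $\alpha$ throughout $\mathscr P(p,d,\lambda)$. In this section and its proofs, constants may also depend on the kernel.

Suppose $\mathscr H$ is infinite-dimensional in $L_2(\mu)$ for some probability measure $\mu$. Fix $g_1,\ldots,g_{37}\in\mathscr H$ whose centered versions $\phi_1,\ldots,\phi_{37}$ are orthonormal in $L_2(\mu)$. We call $\phi_c(X^k)$ the *feature* $(k,c)$. The following lemma lets us prescribe the correlations between features.

**Lemma 10** *There are $c_1>0$ and an absolute constant $M_0$ with the following property. Let $\Gamma$ be a symmetric matrix indexed by the features, with zero entries within each node, whose entrywise absolute value has operator norm at most $c_1$. Then there is a distribution $P_\Gamma$ with marginals $\mu$ for which $R-I$ equals $\Gamma$ on the span of the features and vanishes on its orthogonal complement. It satisfies Assumptions 1–3 with $\gamma=2$, $M=M_0$ and every $\lambda$. Moreover,*

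$$
{\rm KL}(P_\Gamma,P_{\Gamma'})\le C\|\Gamma-\Gamma'\|_{\rm HS}^2.
$$

The Sobolev kernel of order $s>1/2$ on $[0,1)$ is

$$
\kappa_s(x,y)=c_s\sum_{l\in\mathbb Z}(1+l^2)^{-s}\cos\{2\pi l(x-y)\},
$$

where $c_s$ makes $\kappa_s(x,x)=1$.

**Theorem 11** *Let $\gamma\ge2$ and $M\ge M_0$. There are $c,\lambda_0>0$ such that, for $\lambda\le\lambda_0$, $1\le d\le p-1$ and $\alpha\le1/4$,*

$$
n^*(p,d,\lambda,\alpha)\ge c\lambda^{-2}\{\min(d,\lambda^{-1})+\log(p/\alpha)\}.
$$

*If $\kappa=\kappa_s$, then also $n^*(p,d,\lambda,\alpha)\ge c\lambda^{-2-1/s}$.*

Together with Theorem 8, this identifies the optimal sample size.

**Corollary 12** *Under the conditions of Theorem 11, the following hold with constants depending only on $\gamma$, $M$ and $\kappa$.*

*(a) For $\kappa_s$, the order of $n^*(p,p-1,\lambda,\alpha)$ is given by (1).*

*(b) For $\kappa_s$, we have $n^*(p,d,\lambda,\alpha)\asymp\lambda^{-2}\{\lambda^{-1/s}+\log(p/\alpha)\}$ if either $s\le1$ or $d\log(e/\lambda)\le\lambda^{-1/s}+\log p$.*

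*(c) For a Gaussian radial basis kernel on $[0,1]$ and $p\ge\log(1/\lambda)$, we have $n^*(p,p-1,\lambda,\alpha)\asymp\lambda^{-2}\{\min(p,\lambda^{-1})+\log(p/\alpha)\}$.*

## 7. Concluding remarks

The cost of learning an AFDAG is the sum of three terms. They account for detecting a dependence of unknown shape, finding a separating set, and locating the edges among $p$ nodes. None requires smoothing in more than one dimension.

The results have limitations. Assumptions 1–3 replace the uniform convergence hypothesis of LLLZ, and we do not claim that they follow from it. The estimator uses $\lambda$, $\gamma$ and $M$, its constants are not optimized, and we make no claim of computational efficiency. The rate over all DAGs is sharp, but for $s>1$ and intermediate in-degrees the two bounds can differ by a factor $\log(e/\lambda)$ in the degree term.

## Appendix: Proofs

**Proof of Lemma 2:** Let $\iota_{\mathsf S}$ be the inclusion of $\mathscr L_{\mathsf S}$ in $\mathscr L_{\mathsf V}$. By Assumption 2, $\iota_{\mathsf A}^*(R-I)w$ is smooth whenever $\|w\|\le\gamma$.

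Put $w_{\mathsf T}=\iota_{\mathsf T}-\iota_{\mathsf S}R_{\mathsf{SS}}^{-1}R_{\mathsf{ST}}$. Since $Uw_{\mathsf T}f=(I-\Pi_{\mathsf S})Uf$, Assumption 1 gives $\gamma^{-1}\|w_{\mathsf T}f\|^2\le\|Uf\|^2\le\gamma\|f\|^2$. Hence $\|w_{\mathsf T}\|\le\gamma$. Also $\|R_{\mathsf{SS}}^{-1}\|\le\gamma$. The lemma follows from the identities

$$
R_{\mathsf{AT}|\mathsf S}=\iota_{\mathsf A}^*(R-I)w_{\mathsf T},\qquad\beta_{\mathsf Si}=\iota_{\mathsf S}^*(R-I)w_i,\qquad\beta_{\mathsf Si}^*=\iota_i^*(R-I)\iota_{\mathsf S}R_{\mathsf{SS}}^{-1}.\qquad\square
$$

**Proof of Proposition 3:** Let $\mathsf S^*$ be a minimal separator of $i$ and $j$. For $a\in\{i,j\}$ and $k\in\mathsf S^*$, let $\beta_{ka}$ be the $k$th block of $\beta_{\mathsf S^*a}$. For $f\in\mathscr L_a$,

$$
(\Pi_{\mathsf S^*}-\Pi_{\mathsf S^*\setminus k})f=(I-\Pi_{\mathsf S^*\setminus k})\beta_{ka}f.
$$

Since $R_{ij|\mathsf S^*}=0$, minimality and (2) give

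$$
\lambda\le\|R_{ij|\mathsf S^*\setminus k}\|\le\|\beta_{ki}\|\,\|\beta_{kj}\|.
$$

Choose $a(k)\in\{i,j\}$ with $\|\beta_{k,a(k)}\|\ge\sqrt\lambda$. Then choose any unit vector $f_k\in\mathscr L_{a(k)}$ with

$$
\|\beta_{k,a(k)}f_k\|\ge\sqrt\lambda/2.\tag{5}
$$

For $\mathsf S\subseteq\mathsf S^*$, write $\mathsf T=\mathsf S^*\setminus\mathsf S$. For each $a$, take an orthonormal basis of $\operatorname{span}\{f_k:k\in\mathsf T,\ a(k)=a\}$. Let $\mathcal O$ be the disjoint union of the two bases, so that $|\mathcal O|\le|\mathsf T|$. Define the potential

$$
\mathcal E(\mathsf S)=\sum_{f\in\mathcal O}\|(\Pi_{\mathsf S^*}-\Pi_{\mathsf S})f\|^2,
$$

which does not depend on the bases chosen.

For a basis vector $f$ belonging to node $a$, put $x_f=(\beta_{ka}f)_{k\in\mathsf T}$ and $y_f=R_{\mathsf Ta|\mathsf S}f$. Then $(\Pi_{\mathsf S^*}-\Pi_{\mathsf S})f=(I-\Pi_{\mathsf S})Ux_f$. By (2), the squared norm of this vector is $\langle x_f,R_{\mathsf{TT}|\mathsf S}x_f\rangle$, and $y_f=R_{\mathsf{TT}|\mathsf S}x_f$. A Schur complement inherits the bounds in Assumption 1. Together with (5), this gives

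$$
\frac{\lambda|\mathsf T|}{4\gamma}\le\frac1\gamma\sum_{f\in\mathcal O}\|x_f\|^2\le\mathcal E(\mathsf S)\le\gamma\sum_{f\in\mathcal O}\|y_f\|^2.\tag{6}
$$

Now take $\mathsf S=\emptyset$. Smoothness of $R_{a\mathsf S^*}$ gives $\|y_f\|\le L\|J_a^*f\|+\epsilon$. Using $\|J_a\|_{\rm HS}\le1$ and then the left side of (6),

$$
\mathcal E(\emptyset)\le4\gamma L^2+2\gamma\epsilon^2|\mathsf S^*|\le4\gamma L^2+\mathcal E(\emptyset)/2.
$$

Therefore

$$
\mathcal E(\emptyset)\le8\gamma L^2,\tag{7}
$$

and (6) yields $|\mathsf S^*|\le q$. □

**Proof of Lemma 4:** We use the following consequence of Talagrand's inequality (Bousquet, 2002). Let $Y$ take values in a separable Hilbert space, with $\|Y\|\le b$ and $\sup_{\|u\|\le1}E\langle u,Y\rangle^2\le v$. With probability at least $1-e^{-t}$, the mean of $n_0$ independent copies is within an absolute multiple of

$$
(E\|Y\|^2/n_0)^{1/2}+(vt/n_0)^{1/2}+bt/n_0
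$$

of $EY$.

Apply this to $Y=\{(\Sigma_i+\delta I)^{-1/2}\xi\}\otimes\xi$ in the Hilbert–Schmidt norm. Since $\|\xi\|^2\le2$ and $E\xi\otimes\xi=\Sigma_i$, we can take $b=2\delta^{-1/2}$ and $v=2$, and $E\|Y\|^2\le2\mathcal N(\delta)$. Also $\mathcal N(\delta)\le(\lambda^2/\delta)\mathcal N(\lambda^2)\le C\mathcal N(\lambda^2)$. For the stated $n$, the deviation is thus at most $\sqrt\delta/4$. With probability at least $1-pe^{-t}$, we obtain $\pm(\hat\Sigma_i-\Sigma_i)\le(\Sigma_i+\delta I)/4$ for all $i$, that is,

$$
\tfrac45\hat\Sigma_i-\tfrac15\delta I\le\Sigma_i\le\tfrac43\hat\Sigma_i+\tfrac13\delta I.\tag{8}
$$

(a) On $\mathscr E_i$, the quadratic form of $\Sigma_i$ lies between $3/5$ and $5/3$ times that of $\hat\Sigma_i$. This bounds $Z_i^*Z_i$. By the min-max principle, $\Sigma_i$ has at least $K_i$ eigenvalues above $\delta/2$ and at least $m_i$ above $\delta/(2\lambda)$. Hence $K_i\le3\mathcal N(\delta)$ and $m_i\le2\lambda/\delta$.

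(b) By (8), $\|J_if\|^2\le2\delta\|f\|^2$ for $f\perp\mathscr E_i$. Likewise, $\|J_if\|^2\le(2\delta/\lambda)\|f\|^2$ for $f$ orthogonal to the first $m_i$ eigenvectors. Therefore $\|(I-Q_{\mathsf S})J_{\mathsf S}\|\le\epsilon/L$ and $\|(I-Q'_{\mathsf S})J_{\mathsf S}\|\le\epsilon/(L\sqrt\lambda)$. Apply these bounds to $A=J_{\mathsf S}W+\Delta$.

(c) The first assertion is immediate. For the second, apply (b) to $R_{ij|\mathsf S}$ and to its adjoint $R_{ji|\mathsf S}$. Then (a) gives

$$
2\|D_{ij|\mathsf S}\|\ge\|Q_iR_{ij|\mathsf S}Q_j\|\ge\lambda-4\epsilon\ge2\lambda/3.\qquad\square
$$

**Proof of Theorem 5:** We may assume $K_i,K_j\ge1$. We first show that $\|\hat A-A\|\le\eta$.

For $u=(x,h)\in\mathbb R^{K_i}\times\mathscr E_{\mathsf S}$, put $F_i(u)=Z_ix+UJ_{\mathsf S}h$, and define $F_j(v)$ likewise. Then $u^{\sf T}Av=\langle F_i(u),F_j(v)\rangle$. For unit $u$ and $v$, Assumption 3 applies after both functions are divided by $\lambda/\sqrt\delta$. Hence $EF_i(u)^2F_j(v)^2\le M\lambda^4/\delta^2$. Each function also has second moment at most $2+\gamma\le\lambda^2/\delta$. Using $(y-y')^2/2\le y^2+y'^2$, we see that

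$$
E\langle u,\mathbf a\rangle^2\langle v,\mathbf b\rangle^2,\qquad E\langle u,\mathbf a\rangle^2,\qquad E\langle v,\mathbf b\rangle^2
$$

are all at most $\sigma^2$, and $\sigma^2\ge1$.

Since $\sum_le_{kl}(x)^2\le\kappa(x,x)\le1$, we have $\|\mathbf a\|^2\le\sum_{l\le K_i}a_l^2+2|\mathsf S|$, where $a_l$ is the $l$th coordinate of $\mathbf a$. The same holds for $\mathbf b$. By the choice of $\nu$,

$$
E\{(\langle u,\mathbf a\rangle^2+\|\mathbf a\|^2/\nu)(\langle v,\mathbf b\rangle^2+\|\mathbf b\|^2/\nu)\}\le4\sigma^2.\tag{9}
$$

We use the PAC-Bayesian inequality (Catoni and Giulini, 2017, Proposition 2.1). For bounded measurable $g$, a fixed prior $\pi_0$ and i.i.d. $Y_r$, with probability at least $1-e^{-t}$ every probability measure $\pi$ satisfies

$$
\frac1{n_0}\sum_r\int g(\omega,Y_r)\,d\pi(\omega)\le\int\log Ee^{g(\omega,Y)}\,d\pi(\omega)+\frac{{\rm KL}(\pi,\pi_0)+t}{n_0}.
$$

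Take $\pi_0=N(0,I/\nu)$ and $\pi=N((u,v),I/\nu)$, whose divergence is $\nu$. Take $g=\psi(\vartheta\langle\omega_1,\mathbf a\rangle\langle\omega_2,\mathbf b\rangle)$. The inequality $e^{\psi(x)}\le1+x+x^2$, the bound (9), and the symmetry $u\mapsto-u$ give

$$
\sup_{u,v}|\Psi(u,v)-u^{\sf T}Av|\le4\sigma^2\vartheta+\frac{\nu+t}{n_0\vartheta}\le\frac\eta2.
$$

The last step uses Lemma 4(a) and the condition on $n$. Thus $\|\hat A-A\|\le\eta$ and $\|\tilde A-A\|\le3\eta$.

We next pass to the Schur complement. Fix unit vectors $x,y$ and put $f=Z_ix$, so that $\|f\|\le\sqrt2$. Write $\beta_{\mathsf Si}=J_{\mathsf S}W+\Delta$ as in Lemma 2. Let $h$ be the projection of $Wf$ onto $\mathscr E_{\mathsf S}$, and let $u=(x,-h)$. Then $\|u\|^2\le3L^2$. By Lemma 4(b), $\|\beta_{\mathsf Si}f-J_{\mathsf S}h\|\le2\sqrt2\epsilon$. Consequently,

$$
F_i(u)=(I-\Pi_{\mathsf S})f+r,\qquad r\in U\mathscr L_{\mathsf S},\quad\|r\|^2\le\tau^2:=8\gamma\epsilon^2.
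$$

Construct $v$ from $y$ in the same way. The cross terms in $\langle F_i(u),F_j(v)\rangle$ vanish, so

$$
|u^{\sf T}\tilde Av-x^{\sf T}D_{ij|\mathsf S}y|\le\tau^2+9\eta L^2.\tag{10}
$$

For $z\in\mathscr E_{\mathsf S}$, put $|z|_*^2=\|UJ_{\mathsf S}z\|^2+\eta\|z\|^2$. Then $z^{\sf T}\tilde A_{\mathsf{SS}}z\ge|z|_*^2$, so $\tilde A_{\mathsf{SS}}$ is invertible. With $\omega^2=\tau^2+27\eta L^2$,

$$
|u^{\sf T}\tilde A(0,z)|\le\tau\|UJ_{\mathsf S}z\|+3\sqrt3\eta L\|z\|\le\omega|z|_*.
$$

Similarly, $|(0,z)^{\sf T}\tilde Av|\le\omega|z|_*$.

Choose $z$ with $\tilde A_{\mathsf{SS}}z=(\tilde Av)_{\mathsf S}$. Then $|z|_*^2\le(0,z)^{\sf T}\tilde Av\le\omega|z|_*$, so $|z|_*\le\omega$. Block elimination gives $x^{\sf T}\hat D_{ij|\mathsf S}y=u^{\sf T}\tilde A\{v-(0,z)\}$. Combining this with (10),

$$
|x^{\sf T}(\hat D_{ij|\mathsf S}-D_{ij|\mathsf S})y|\le2\tau^2+36\eta L^2\le\lambda^2/625+c_0\lambda/2.\qquad\square
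$$

**Proof of Lemma 6:** Each member has size at most $\min\{d,q/(1-\rho)\}\le C\Lambda$. If $\lambda>c_0$, this size is at most $C$, and hence $\log|\mathscr F_{ij}|\le C\log p$.

Suppose $\lambda\le c_0$, and let $\mathsf T=\mathsf V\setminus(\mathsf S\cup\{i,j\})$. Smoothness of $R_{a\mathsf T|\mathsf S}$ and Lemma 4(a) give

$$
\|R_{\mathsf Ta|\mathsf S}Q_a'\|_{\rm HS}\le L+\epsilon\sqrt{m_a}\le3L.
$$

Thus $\sum_ks_k(\mathsf S)^2\le72L^2$, and $|{\rm adm}(\mathsf S)|\le72L^2/\theta^2=900q$.

For any $0<z\le1$, a set of size $b$ has at most $z^{-x}(1+z)^b$ subsets of size at most $x$. Use $z=\rho^r$ in round $r$. The logarithm of the number of chains is then at most

$$
\sum_{r\ge0}q\rho^r\{r\log(1/\rho)+900\}\le C/\lambda.
$$

Only the first $r_0\le C\log(e/\lambda)$ batches can be nonempty. A chain of total size at most $d$ is determined by the round of each selected node and its rank in that round's admissible set. There are therefore at most $(1+900qr_0)^d$ such chains. Finally, $|\mathscr F_{ij}|\le2^p$. The three bounds give the lemma. □

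**Proof of Lemma 7:** Two nonadjacent nodes are d-separated by the parents of one of them. So there is a minimal separator $\mathsf S^*$ with $|\mathsf S^*|\le d$. We use the notation in the proof of Proposition 3.

Since $\beta_{\mathsf S^*a}^*$ is smooth, Lemma 4(b) gives $\|\beta_{ka}(I-Q_a')\|\le2\epsilon/\sqrt\lambda\le\sqrt\lambda/2$. We may therefore choose each $f_k$ in (5) from the range of $Q'_{a(k)}$.

Let $\mathsf S\subseteq\mathsf S^*$ belong to $\hat{\mathscr F}_{ij}$, and put $\mathsf A=\mathsf T\cap\widehat{\rm adm}(\mathsf S)$. For $k\in\mathsf T\setminus\mathsf A$, Lemma 4(a) gives

$$
\sum_{f\in\mathcal O}\|Q_k(y_f)_k\|^2\le\sum_a\|Q_kR_{ka|\mathsf S}Q_a'\|_{\rm HS}^2\le4s_k(\mathsf S)^2\le36\theta^2.
$$

Also $\|(I-Q_{\mathsf T})y_f\|\le2\epsilon$, because $R_{\mathsf Ta|\mathsf S}$ is smooth. Since $|\mathcal O|\le|\mathsf T|$, the left side of (6) gives

$$
\sum_{f\in\mathcal O}\|(y_f)_{\mathsf T\setminus\mathsf A}\|^2\le(36\theta^2+4\epsilon^2)|\mathsf T|\le\frac{\lambda|\mathsf T|}{8\gamma^2}\le\frac{\mathcal E(\mathsf S)}{2\gamma}.
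$$

The right side of (6) now implies $\sum_f\|(y_f)_{\mathsf A}\|^2\ge\mathcal E(\mathsf S)/(2\gamma)$. Moreover,

$$
\|(\Pi_{\mathsf S\cup\mathsf A}-\Pi_{\mathsf S})f\|^2=\langle(y_f)_{\mathsf A},R_{\mathsf{AA}|\mathsf S}^{-1}(y_f)_{\mathsf A}\rangle\ge\|(y_f)_{\mathsf A}\|^2/\gamma.
$$

The subspaces that define $\mathcal E(\mathsf S\cup\mathsf A)$ are contained in those that define $\mathcal E(\mathsf S)$. By Pythagoras' theorem,

$$
\mathcal E(\mathsf S\cup\mathsf A)\le\sum_{f\in\mathcal O}\|(\Pi_{\mathsf S^*}-\Pi_{\mathsf S\cup\mathsf A})f\|^2\le\rho\,\mathcal E(\mathsf S).
$$

Start from $\mathsf S_0=\emptyset$ and repeat this step. By induction, (6) and (7) give $|\mathsf S^*\setminus\mathsf S_r|\le q\rho^r$. Every batch is therefore permitted by (4), and the chain reaches $\mathsf S^*$. □

**Proof of Theorem 8:** By Lemma 4, the pilot sample is good with probability at least $1-\alpha/2$. Condition on it. The families $\mathscr F_{ij}$ are then nonrandom. By Lemma 6, Theorem 5 and a union bound, with probability at least $1-\alpha/2$ the bound (3) holds for every $\mathsf S\in\bigcup_{i<j}\mathscr F_{ij}$ and every ordered pair of nodes outside $\mathsf S$. We work on this event.

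If $\lambda\le c_0$, the right side of (3) is at most $c_0\lambda$. For $\mathsf S\in\mathscr F_{ij}$, it follows that

$$
|\hat s_k(\mathsf S)-s_k(\mathsf S)|\le\sqrt{m_i+m_j}\,c_0\lambda\le283\gamma Lc_0\sqrt\lambda\le\theta.
$$

Consequently,

$$
\{k:s_k(\mathsf S)\ge3\theta\}\subseteq\widehat{\rm adm}(\mathsf S)\subseteq{\rm adm}(\mathsf S).
$$

For $\lambda>c_0$, these inclusions hold by definition. Induction along (4) shows that $\hat{\mathscr F}_{ij}\subseteq\mathscr F_{ij}$, so Lemma 7 applies.

The right side of (3) is always less than $\lambda/6$. By Lemma 4(c), Step 2 of the algorithm accepts a candidate exactly when it is a d-separator. Adjacent nodes have no d-separator, and nonadjacent nodes have one among the candidates. Hence the skeleton is correct.

Finally, for a path $i-k-j$ with nonadjacent ends, a d-separator of $i$ and $j$ omits $k$ exactly when $k$ is a collider on that path. Hence the v-structures are correct. □

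**Proof of Corollary 9:** For small $\lambda$, all nonzero NACCOs have norm at least $\lambda$, and Assumption 1 holds with $\gamma=1/\lambda$. Write $J=J_{\mathsf V}$ and $B_t=J^*(JJ^*+tI)^{-1}(R-I)$. Then

$$
R-I-JB_t=t(JJ^*+tI)^{-1}(R-I).
$$

Since $J$ has dense range, $t(JJ^*+tI)^{-1}\to0$ strongly as $t\to0$. By compactness, the displayed product tends to zero in norm. Thus Assumption 2 holds for large $M$. So does Assumption 3, because the functions in it are bounded by $2/\lambda+2\sqrt p$.

Let $M_n\to\infty$ so slowly that the constant in Theorem 8 is eventually at most $\sqrt n$. Apply that theorem with $\alpha=n^{-2}$, and use the Borel–Cantelli lemma. □

**Proof of Lemma 10:** Put $b=(74\max_c\|\phi_c\|_\infty)^{-1}\le1$ and $\Xi=I+\operatorname{arsinh}(e\Gamma/b^2)$, with the function applied entrywise. For small $c_1$, $\Xi$ is a correlation matrix with spectrum in $[1/2,3/2]$. Draw $Y\sim N(0,\Xi)$. Given $Y$, draw the $X^k$ independently with $\mu$-densities

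$$
1+b\sum_c\sin(Y_{kc})\phi_c\in[1/2,3/2].
$$

Each marginal is $\mu$. For $f\in\mathscr L_k$, we have $E(f\mid Y)=b\sum_c\langle f,\phi_c\rangle\sin Y_{kc}$. Standard normal variables $G,G'$ with correlation $r$ satisfy $E\sin G\sin G'=e^{-1}\sinh r$. This gives the asserted form of $R-I$.

Assumption 1 holds if $c_1\le1/2$. Replacing each output feature $\phi_c$ of $\Gamma$ by $g_c$ defines $B$ with $J_{\mathsf V}B=R-I$. For small $c_1$, we have $\|B\|\le c_1(\sum_c\|g_c\|_{\mathscr H}^2)^{1/2}\le1$, which verifies Assumption 2.

For Assumption 3, let $F=UJ_{\mathsf S}h$ with $\|h\|\le1$. Given $Y$, its summands are independent, with ranges of length at most $2\|h_k\|_{\mathscr H}$. Hoeffding's inequality bounds $E\{F-E(F\mid Y)\}^4$ by an absolute constant. The variable $E(F\mid Y)$ is a centered 1-Lipschitz function of $Y$, so Gaussian concentration bounds its fourth moment too. In addition,

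$$
E\{(J_if)^2\mid X^k,\ k\ne i\}\le\tfrac32\|J_if\|^2.
$$

With $F'=UJ_{\mathsf S}h'$, these facts bound every term of $4E[\{(J_if)^2+F^2\}\{(J_jg)^2+F'^2\}]$ by an absolute constant. We take $M_0\ge1$ to be at least twice the resulting bound.

Finally, the law of $X$ given $Y$ does not depend on $\Gamma$. By data processing, ${\rm KL}(P_\Gamma,P_{\Gamma'})$ is at most the divergence between the two Gaussian laws. Because their spectra lie in $[1/2,3/2]$, this is at most $C\|\Xi-\Xi'\|_{\rm HS}^2\le C\|\Gamma-\Gamma'\|_{\rm HS}^2$. □

**Proof of Theorem 11:** Suppose $P_0,\ldots,P_m$ have distinct equivalence classes, and an estimator has error at most $\alpha$ under each. For some $k\ge1$, the event that it selects class $k$ has probability at most $\alpha/m$ under $P_0$ and at least $1-\alpha$ under $P_k$. Data processing gives

$$
n\max_k{\rm KL}(P_k,P_0)\ge(1-\alpha)\log(m/\alpha)-\log2\ge\tfrac14\log(m/\alpha).\tag{11}
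$$

We treat the three terms separately.

*(i) The term $\log(p/\alpha)$.* In Lemma 10, let $P_0$ have $\Gamma=0$. For $k=2,\ldots,p$, take the matrix whose only nonzero correlation is $\lambda$, between the features $(1,1)$ and $(k,1)$. The resulting distributions belong to $\mathscr P(p,1,\lambda)$, have distinct single-edge graphs, and have divergence at most $C\lambda^2$ from $P_0$. By (11), $n^*\ge c\lambda^{-2}\log(p/\alpha)$.

*(ii) The term $\min(d,\lambda^{-1})$.* We use the following result of Gallager (1963, Chapter 2). There is $c_2>0$ such that, for every sufficiently large multiple $N$ of 12, some $(N/4)\times N$ binary matrix $H$ has 12 ones per row, 3 ones per column, and no nonzero null vector modulo 2 of weight below $c_2N$.

Over the integers, $Hz$ takes at most $13^{N/4}$ values on $\{0,1\}^N$. Hence some set $\mathcal C=\{z\in\{0,1\}^N:Hz=y\}$ has at least $(16/13)^{N/4}$ elements. Any two of them differ in at least $c_2N$ positions.

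Let $\zeta\le1/2$ be a small constant, fixed below. Take $N$ to be the largest multiple of 12 not exceeding $\min(d-1,\zeta^3/\lambda)$. If $N$ is too small for Gallager's result, then $\min(d,\lambda^{-1})\le C$ and part (i) suffices. Otherwise, put $\varpi=\lambda/(c_2\zeta^3)$, which is at most one for small $\lambda_0$. For $w\in\mathcal C$ and $z\in\{0,1\}^N$, define

$$
F^w(z)=\|Hz-y\|^2+\varpi\|z-w\|_1=F_0^w+\sum_kF_k^wz_k+\sum_{k<l}F_{kl}z_kz_l.
$$

Here $0\le F_0^w\le37N$, $|F_k^w|\le70$ and $0\le F_{kl}\le6$. Each $k$ occurs in at most 33 pairs with $F_{kl}\ne0$. Considering $z\notin\mathcal C$ and $z\in\mathcal C$ separately, we obtain

$$
F^w(w)=0,\qquad\zeta^3F^w(z)/N\ge\lambda\quad\text{for }z\ne w.\tag{12}
$$

We now realize $\zeta^3F^w/N$ as a conditional covariance. Put $i=N+1$ and $j=N+2$. Define the symmetric matrix $\Gamma^w$ by the following entries, with all others zero.

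1. The entry between $(i,1)$ and $(j,1)$ is $\zeta^3F_0^w/N$.
2. For each $k\le N$, the feature $(k,4)$ has entry $\zeta/\sqrt N$ with $(i,1)$, and entry $-\zeta^2F_k^w/\sqrt N$ with $(j,1)$.
3. For each $k<l$ with $F_{kl}\ne0$, reserve previously unused features $f$ of $k$ and $f'$ of $l$, with indices in $\{5,\ldots,37\}$. The entry between $f$ and $f'$ is $\zeta$. The entry between $(i,1)$ and $f$ is $\zeta/\sqrt N$. The entry between $(j,1)$ and $f'$ is $\zeta(1-\zeta^2)F_{kl}/\sqrt N$.
4. The features $(k,2)$, $k\in\{1,\ldots,N,i\}$, have pairwise entries $2\lambda$. So do the features $(k,3)$, $k\in\{1,\ldots,N,j\}$.

Items 1–3 consist of two rows and columns of Euclidean norm $O(\zeta)$, and a matching with weight $\zeta$. Item 4 has norm $2\lambda N\le2\zeta^3\le1/4$. The same bounds hold for absolute values. We can thus fix $\zeta$, depending only on $c_1$, so that Lemma 10 applies.

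The matrix $I+\Gamma^w$ is block diagonal, with the two groups in item 4 separated from all other features. Consider any pair of nodes in $\{1,\ldots,N+2\}$ other than $\{i,j\}$. It lies in one of these groups. If $\mathsf S$ contains $m$ other nodes of that group, the corresponding entry of its NACCO is

$$
\frac{2\lambda(1-2\lambda)}{1+2\lambda(m-1)}\ge\lambda.
$$

For the pair $\{i,j\}$, only the $(1,1)$ entry of $R_{ij|\mathsf S}$ can be nonzero. Let $z$ be the indicator of $\mathsf S\cap\{1,\ldots,N\}$. The conditioning features in items 2 and 3 form diagonal blocks of size one or two, so their contributions add. Item 2 contributes $\zeta^3F_k^wz_k/N$. Item 3 contributes zero unless both $k$ and $l$ belong to $\mathsf S$, in which case it contributes

$$
-\frac\zeta{\sqrt N}\cdot\frac{-\zeta}{1-\zeta^2}\cdot\frac{\zeta(1-\zeta^2)F_{kl}}{\sqrt N}=\frac{\zeta^3F_{kl}}N.
$$

The entry is therefore exactly $\zeta^3F^w(z)/N$.

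Order the first $N+2$ nodes as follows: the support of $w$, then $i$ and $j$, then the rest. Let $\mathsf G_w$ contain all forward edges except $i\to j$, and leave the remaining nodes isolated. Its in-degree is at most $N+1\le d$. Nodes in the support of $w$ are common parents of $i$ and $j$, and the other nodes $k\le N$ are common children. Thus $\mathsf S$ d-separates $i$ and $j$ exactly when $z=w$. By (12), $P_{\Gamma^w}\in\mathscr P(p,d,\lambda)$ with graph $\mathsf G_w$, and the equivalence classes are distinct.

Only items 1 and 2 depend on $w$. We have $|F_0^w-F_0^{w'}|\le\varpi N$ and $|F_k^w-F_k^{w'}|\le2\varpi$. Hence $\|\Gamma^w-\Gamma^{w'}\|_{\rm HS}^2\le C\lambda^2$. Lemma 10 and (11) give $n^*\ge cN/\lambda^2$, as required.

*(iii) The term $\lambda^{-1/s}$.* Fix an infinitely differentiable $\chi$, compactly supported in $(0,1)$, with $\int\chi=0$ and $\int\chi^2=1$. For $\omega\in\{-1,1\}^K$, put

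$$
f_\omega(x)=\sum_{l=1}^K\omega_l\,\chi(Kx-l+1).
$$

Then $\|f_\omega\|_2=1$ and $\|f_\omega\|_\infty=\|\chi\|_\infty$. For an integer $m\ge s$, the $m$th derivative has $L_2$ norm at most $CK^m$. Jensen's inequality, applied to the Fourier coefficients, gives $\|f_\omega\|_{\mathscr H}\le C_1K^s$. Take $K=\lfloor(C_1\lambda)^{-1/s}\rfloor$.

Let $P_0$ be uniform on $[0,1)^p$, and consider the densities $1+\lambda f_\omega(x^1)f_{\omega'}(x^2)$. For small $\lambda$, they lie in $[1/2,3/2]$. Each has $R_{12}=\lambda f_\omega\otimes f_{\omega'}$, and all other pairs of nodes are independent. Assumption 1 holds, and Assumption 2 holds with zero error and $\|B\|\le1$. Assumption 3 follows by comparison with $P_0$ and the choice of $M_0$. These distributions therefore belong to $\mathscr P(p,1,\lambda)$ and have a single edge, whereas $P_0$ has none.

Let $\bar P$ be the uniform mixture of their $n$-fold products. Let $V,V'$ be independent averages of $K$ random signs, let $G$ be standard normal, and put $t=n\lambda^2$. We use $Ee^{xV}\le e^{x^2/(2K)}$ twice. For $t\le K/2$,

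$$
\begin{aligned}
E_{P_0^n}\Big(\frac{d\bar P}{dP_0^n}\Big)^2&=E(1+\lambda^2VV')^n\le Ee^{tVV'}\le Ee^{t^2V^2/(2K)}\\
&=Ee^{tGV/\sqrt K}\le Ee^{t^2G^2/(2K^2)}\le2/\sqrt3.
\end{aligned}
$$

The total variation distance between $\bar P$ and $P_0^n$ is then below $1/2$. No estimator can have error at most $1/4$ under both. Hence $n^*\ge K/(2\lambda^2)\ge c\lambda^{-2-1/s}$. □

**Proof of Corollary 12:** The function $x/(x+t)$ is concave, and $\langle f,\Sigma_if\rangle\le\|f\|_\infty^2$. For any orthonormal basis $(e_l)$ of $\mathscr H$ and any marginal distributions, Jensen's inequality therefore gives

$$
\mathcal N(t)\le\sum_l\min(1,\|e_l\|_\infty^2/t).
$$

For $\kappa_s$, the trigonometric basis yields $\mathcal N(\lambda^2)\le C\lambda^{-1/s}$. For the kernel $e^{-b(x-y)^2}$, the functions $\{(2b)^l/l!\}^{1/2}x^le^{-bx^2}$, $l\ge0$, form an orthonormal basis (Steinwart, Hush, and Scovel, 2006). They yield $\mathcal N(\lambda^2)\le C\log(e/\lambda)$. Substitute these bounds in Theorem 8 and compare with Theorem 11. □

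## References

O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334:495–500, 2002.

G. Bresler. Efficiently learning Ising models on arbitrary graphs. In *STOC*, 2015.

A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 7:331–368, 2007.

O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.

A. Das and D. Kempe. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML*, 2011.

C. Daskalakis, V. Kandiros, and R. Yao. Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164, 2025.

R. G. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.

M. Gao, W. M. Tai, and B. Aragam. Optimal estimation of Gaussian DAG models. In *AISTATS*, 2022.

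M. Gao, Y. Wang, and B. Aragam. Optimal structure learning and conditional independence testing. arXiv:2507.05689, 2025.

Y. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

M. Kalisch and P. Bühlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *Journal of Machine Learning Research*, 8:613–636, 2007.

K.-Y. Lee, L. Li, and B. Li. Functional directed acyclic graphs. *Journal of Machine Learning Research*, 25(78):1–48, 2024.

K.-Y. Lee, T. Liu, B. Li, and H. Zhao. Learning causal networks via additive faithfulness. *Journal of Machine Learning Research*, 21:1–38, 2020.

B. Li, H. Chun, and H. Zhao. On an additive semi-graphoid model for statistical networks with application to pathway analysis. *Journal of the American Statistical Association*, 109:1188–1204, 2014.

R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *The Annals of Statistics*, 48:1514–1538, 2020.

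E. Solea, B. Li, and K. Kim. Learning causal graphs via nonlinear sufficient dimension reduction. *Journal of Machine Learning Research*, 26:1–46, 2025.

A. Sondhi and A. Shojaie. The reduced PC-algorithm: improved causal structure learning in large random networks. *Journal of Machine Learning Research*, 20, 2019.

I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52:4635–4643, 2006.

J. Tao, B. Li, and L. Xue. An additive graphical model for discrete data. arXiv:2112.14674, 2021.

T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *UAI*, 1990.

Y. Wang, M. Gao, W. M. Tai, B. Aragam, and A. Bhattacharyya. Optimal estimation of Gaussian (poly)trees. In *AISTATS*, 2024.

J. Zhang and P. Spirtes. Strong faithfulness and uniform consistency in causal inference. In *UAI*, 2003.
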